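# Degenerate Motions of (Global-pose aided) VIO with Unknown Optics: A Camera-Independent Classification for Analytic Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online calibration fails on degenerate motions, which have so far been found one parameter and one camera model at a time. We determine these motions when the viewing ray of every pixel is unknown. The rays are fixed to the IMU and vary smoothly, and neighbouring pixels look in different directions. No common optical centre is assumed. The setting is noise-free, with an analytic trajectory, known timing, constant IMU biases, and tracks of all points in an open viewing region. We prove that the tracks and the gyroscope determine camera, trajectory and scene up to similarity, unless the motion keeps a body direction or a body point fixed. It follows that the degenerate motions are the same for every such camera. With global-pose aiding they are exactly these two families. For pure VIO they are the motions on which one explicit system in nine unknowns has a nontrivial solution.

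## I. Introduction

Visual-inertial odometry (VIO) must know where each pixel looks in the frame of the IMU. More and more of this information is estimated during operation: first the camera–IMU extrinsic parameter [2], [3], then focal length and distortion [5], and recently the lens without any initial calibration [6]. Such estimates can be trusted only if the motion is not degenerate.

Excitation conditions for the extrinsic parameter were given in [2], [3]. Yang et al. listed degenerate motions for extrinsic parameters [4] and for parametric intrinsics [5]. Song, Richard and Olivares-Mendez [1] showed that these lists had missed an unobservable direction. On a straight line, the camera and the map can turn together about the line while the IMU state stays unchanged, so even a global pose sensor does not help. They end by asking for a systematic way to find degenerate motions, since each null space currently has to be guessed.

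Their example suggests an approach. It is a transformation of space that carries the rays of one rigid camera to the rays of another at all times. Any hidden error in mounting, focal length, distortion, or refraction through a windshield must come from such a transformation. Classifying these transformations therefore treats all camera models at once, and answers the following question:

***Which motions are degenerate for (global-pose aided) VIO when the ray of every pixel is unknown?***

The unknown is now infinite-dimensional, so one might expect many new degenerate motions. Under the assumptions of Sec. II there are none beyond those of a calibrated pinhole with unknown mounting (Table I). The result is global: it also excludes wrong calibrations far from the truth.

**Table I.** Degenerate analytic motions, for every camera as defined in Sec. II.

| Motion | Pure VIO | Global-pose aided VIO |
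|---|---|---|
| Single-axis, including straight lines | degenerate | degenerate |
| Pivoting about a point | degenerate | degenerate |
| Any other | degenerate iff (6) has a nontrivial solution | never degenerate |

The ray model is due to Grossberg and Nayar [7], and its calibration with a target is well understood [8]. To our knowledge, the published uniqueness results without a target concern central cameras under pure rotations or pure translations [9]–[11]. For an uncalibrated pinhole without an IMU, Sturm [12] classified the critical motions. Maps that preserve the lines through finitely many points are studied in [13]. Lemma 3 below is a smooth, local relative of the classical description of threefolds with a three-parameter family of lines [14], and we claim no novelty for that geometric picture. The contribution is to determine when rigid cameras can realize it, and what the IMU then resolves.

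## II. Notation

**Motion.** The pose $T(t)=(R(t),p(t))$ maps IMU (body) coordinates to global coordinates, and is also treated as a $4\times4$ matrix. All trajectories are real-analytic on an open interval. The IMU reads $\omega+b_g$ and $R^T(\ddot p-g)+b_a$. Here $[\omega]_\times=R^T\dot R$, $g$ is gravity, and the biases are unknown constants. Timing is known, as in [1].

A motion is **single-axis** if $R(t)k$ is constant for some $k\ne0$. This includes pure translation and planar driving. It is **pivoting** if $T(t)r$ is constant for some body point $r$. Otherwise it is **general**.

**Camera.** A camera is a $C^\infty$ submersion $\pi:V\to\mathbb R^2$ on an open viewing region $V$ in the body frame. The fibre of each pixel $u$ lies in a line $L(u)$, its ray. If $e(x)$ is a local unit direction field of the rays, we require

$$\operatorname{rank}De=2. \tag{1}$$

This says that neighbouring pixels look in different directions, and it excludes telecentric optics. The region $V$ may be arbitrarily small. The map $\pi$ contains both the intrinsic and the extrinsic calibration.

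The camera is **umbilic** at $x$ if $De=\mu(I-ee^T)$ there. If this holds on a connected open set, equality of mixed partials gives $d\mu=-\mu^2e^T$. Then $x-e/\mu$ is constant, so the camera is **central** on that set. A camera is **non-central** if it has a non-umbilic point.

**Explanations.** Every point $X$ that enters the viewing region is a feature, with track $z_X(t)=\pi(T(t)^{-1}X)$. An *explanation* consists of a camera $\pi'$, a trajectory $T'$ and feature positions $F(X)$ such that

$$\pi'\big(T'(t)^{-1}F(X)\big)=z_X(t)\quad\text{whenever }X\text{ is in view}. \tag{2}$$

The map $F$ is not assumed continuous or close to the identity.

For pure VIO, an explanation is *admissible* if it reproduces the IMU readings with some constant biases. It is *trivial* if $L'=L$, $T'=GT$, and $F=G$ on a dense set, where $G$ is a translation composed with a rotation about gravity. For global-pose aided VIO, admissible means $T'=T$, and trivial means the same as before with $G=I$. A motion is **degenerate** if it has a nontrivial admissible explanation.

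**Local conventions.** A *box* is a ball of features times an interval during which they are all in view. *Shrinking* means passing to a smaller nonempty open set of pairs $(X,t)$, taken to be a product in whichever coordinates are in use. The global ray direction is $v(X,t)=R\,e(T^{-1}X)$. It satisfies $\partial_vv=0$, and $\dot v$ is its time derivative at fixed $X$. Primes always refer to the explanation.

## III. Observability Investigation for Unknown Optics

**Theorem 1.** *Let the motion be general, and consider any explanation. Suppose that $\omega'-\omega$ is constant, or that the true camera is non-central. Then there are similarities $F_0$ and $H$ such that*

$$T'(t)=F_0\,T(t)\,H^{-1},\qquad L'(u)=H\,L(u) \tag{3}$$

*for all times and all pixels of the true camera, and $F=F_0$ on a dense open set of features.*

We first show that $F$ is smooth, then that it is projective, and finally that it is a similarity. Lemmas 2–5 use (2) on one box only.

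**Lemma 1.** *A subalgebra of $\mathfrak{se}(3)$ whose rotational part has dimension greater than one is either $\mathfrak{se}(3)$ or the algebra of rotations about a point. For a general motion, the body twists $T^{-1}\dot T$ over any subinterval generate $\mathfrak{se}(3)$, and so do the spatial twists $\dot TT^{-1}$.*

*Proof.* The algebra $\mathfrak{so}(3)$ has no two-dimensional subalgebra, so the rotational part is all of it. The translations in the subalgebra form a rotation-invariant subspace, which is $\mathbb R^3$ or $0$. In the second case the subalgebra generates a compact group, which fixes a point.

If the twists generate a proper subalgebra, the motion is therefore single-axis or pivoting on the subinterval. By analyticity it is so throughout. ∎

**Lemma 2.** *For a general motion, $\dot v$ does not vanish identically on any box. For any motion, if $\dot v\neq0$ on a box, then after shrinking $F$ is a diffeomorphism onto its image and maps rays into lines.*

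*Proof.* If $\dot v\equiv0$, the field $e$ is locally invariant under all body twists. By Lemma 1 it is invariant under translations, which contradicts (1).

Now let $\dot v\ne0$, and choose times $t_1,t_2$ with non-parallel rays. Then $Z(X)=(z_X(t_1),z_X(t_2))$ is an immersion, so three of its coordinates form a local chart. The corresponding map $Z'$ of the explanation is smooth, and $Z'\circ F=Z$. By Sard's theorem, applied to the same three coordinates of $Z'$, there is an $X_0$ such that $Z'$ is an immersion at $F(X_0)$. The two primed rays through $F(X_0)$ are then non-parallel.

For $X$ near $X_0$, the lines $T'(t_i)L'(z_X(t_i))$ remain non-parallel, vary smoothly, and meet at $F(X)$. So $F$ is smooth, and $Z'\circ F=Z$ shows that it is an immersion. Points of a ray share a pixel, so their images are collinear. ∎

**Lemma 3.** *Let $v$ be a smooth unit field on a box, with $\partial_vv=0$ and $\dot v\ne0$. Let a diffeomorphism $F$ map all its integral lines (rays) into lines. After shrinking, one of the following holds.*

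- **(P)** *$F$ is projective.*
- **(S)** *The ball has a time-independent foliation by pieces of planes, and every ray lies in a leaf.*
- **(Q)** *There is a smooth quadric $\mathcal Q\subset\mathbb P^4$ of signature $(3,2)$ and an open embedding $\iota$ of the ball in $\mathcal Q$ that maps rays into lines. Moreover, $\mathrm{pr}\circ\iota=\mathrm{id}$ and $\mathrm{pr}'\circ\iota=F$ for linear projections to $\mathbb P^3$ with distinct centres $o,o'$.*

*Proof.* Put $\Gamma=DF^{-1}D^2F$, so that $\Gamma(v,v)\parallel v$. If $\Gamma(w,w)\parallel w$ for all $w$, then $F$ maps all segments to segments. It is then projective, by the local fundamental theorem of projective geometry. In particular, (P) holds if

$$\det\big(v,w,\Gamma(w,w)\big)=0\quad\text{for all }w,X,t. \tag{4}$$

Indeed, using two times gives $\Gamma(w,w)\in\operatorname{span}(v_1,w)\cap\operatorname{span}(v_2,w)=\mathbb Rw$ for generic $w$.

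*Case 1: $\det(v,\dot v,\ddot v)\equiv0$.* The plane $E(X)=\operatorname{span}(v,\dot v)$ does not depend on $t$. Let $\nu$ be its unit normal. If $\partial_v\nu\equiv0$, then $\nu$ is constant along $E$. So $E$ is integrable with planar leaves, which is (S).

Otherwise shrink so that $\partial_v\nu\neq0$. Fix $(Y,t)$ and let $X_\lambda=Y+\lambda v$, with $\lambda\ne0$ small. The rays through $X_\lambda$ sweep a neighbourhood of $Y$ in the plane $X_\lambda+E(X_\lambda)$. Their images are lines through $F(X_\lambda)$ with coplanar directions. So $F$ maps this piece of plane into a plane, and $\Gamma_Y(w,w)\in E(X_\lambda)$ for $w\in E(X_\lambda)$. As $\lambda$ varies, these planes turn about $v$. Thus the polynomial identity (4) holds for an open set of $w$, hence for all $w$.

*Case 2: $\det(v,\dot v,\ddot v)\ne0$ after shrinking.* Unless (P) holds, we may assume that the cubic vector $w\times\Gamma(w,w)$ is a nonzero polynomial at every $X$. Its components vanish on the curve $t\mapsto[v]$ in $\mathbb P^2$, so their greatest common divisor does too.

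This divisor is not linear, because the curve is nowhere straight. It is not cubic, because the vector is orthogonal to $w$. It is therefore a nondegenerate indefinite quadratic form $q$. The linear cofactor is orthogonal to $w$, so it equals $w\times n$ with $n\ne0$. Hence

$$\Gamma(a,b)=q(a,b)\,n+\ell(a)\,b+\ell(b)\,a$$

for a one-form $\ell$. Five points of the curve determine $q$ up to scale, so $q,n,\ell$ can be chosen smooth.

The expression $(\partial_a\Gamma)(b,c)+\Gamma(a,\Gamma(b,c))$ equals $DF^{-1}D^3F(a,b,c)$, so it is symmetric. Take a $q$-null vector $c$ with $q(c,n)\ne0$, and $w\nparallel c$ with $q(c,w)=0$. Then $(c,w,n)$ is a basis. Put $\Sigma(a,b)=(\partial_a\ell)(b)-\ell(a)\ell(b)$. Comparing the arguments $(c,w,c)$ and $(w,c,c)$, the coefficients of $w$ and $c$ give

$$\Sigma(c,c)=0,\qquad \Sigma(c,w)=2\Sigma(w,c).$$

By the first equation, the symmetric part of $\Sigma$ is a multiple of $q$. The second then gives $\Sigma(c,w)=0$. The bivectors $c\wedge w$ span $\Lambda^2\mathbb R^3$, so the skew part vanishes. Thus $\Sigma$ is a multiple of $q$, and $\ell=-d\sigma/\sigma$ for some $\sigma>0$.

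For $\hat F=\sigma\,(F,1)$, differentiation now gives $D^2\hat F=q\otimes N$ with $N\ne0$. After shrinking and rescaling $q$, we have $q=D^2\phi$ for a component $\phi$ of $\hat F$. Symmetry of $D^3\hat F$ gives $q(b,c)\partial_aN=q(a,c)\partial_bN$, so $N$ is constant. Therefore $\hat F=\phi N+(\text{an affine map})$.

Along a ray $D^2\phi(v,v)=0$, so $\phi$ is affine there and $D^3\phi(v,v,v)=0$. Hence the quadratic form $D^2\phi$ divides the cubic form $D^3\phi$ at every point. The Pick–Berwald theorem, in the form given in [15], states that a graph with nondegenerate Hessian and this divisibility property lies in a quadric. That quadric is smooth of signature $(3,2)$, because $q$ is nondegenerate and indefinite.

Take $\iota(X)=[X:1:\phi(X)]$. The projections $(X,1)$ and $\hat F$ have distinct centres because $N\neq0$. This is (Q). ∎

**Lemma 4.** *For a general motion, every box contains a smaller box on which $F$ is projective.*

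*Proof.* Suppose not, and apply Lemma 2. After shrinking, each of the two cameras is central or nowhere umbilic.

*Both cameras are central.* Let $c(t)$ be the true optical centre, with $\dot c\ne0$. The two body directions of a pixel are related by a time-independent local diffeomorphism $\varphi$ of $\mathbb P^2$. A ray of time $\tau$, viewed at time $t$, is straight in both cameras. So $\varphi$ maps lines through the epipole

$$\epsilon(t,\tau)=\big[R(t)^T(c(\tau)-c(t))\big]$$

into lines. If $\epsilon$ were constant, then $R(t)\epsilon\parallel R(\tau)\epsilon$ and the motion would be single-axis. So the epipoles contain an arc.

At a dense set of points, the binary cubic $\det(D\varphi\,w,D^2\varphi(w,w))$ then vanishes in infinitely many directions. It therefore vanishes identically, and $\varphi$ maps all lines into lines. Hence $F$ maps planes through $c(t)$ into planes. This gives (4), a contradiction.

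*At least one camera is nowhere umbilic.* We are in case (S) or (Q). The plane field $E_t=\operatorname{span}(v,\dot v)$ is carried by $F$ to its primed counterpart. We claim that both fields are constant along rays.

In case (S), the image of a leaf contains infinitely many lines through each of its points. It is therefore planar, and the claim follows.

In case (Q), give $\mathbb R^5$ the bilinear form of $\mathcal Q$. Planes of the true space correspond to hyperplanes $C^\perp$ with $C\perp o$. Those with $C$ null form a dual quadric $\mathcal K$ of rank at least three. A ray lifts to a totally null two-dimensional subspace $\Lambda$. At $x=\iota(X)$ we have $x\not\perp o$, since $\mathrm{pr}|_{\mathcal Q}$ is a local diffeomorphism. The cone of lines of $\mathcal Q$ through $x$ has tangent plane $\Lambda^\perp$ along $\Lambda$. So the plane $X+E_t$ corresponds to

$$\Lambda^\perp+\mathbb Ro=C^\perp,\qquad \mathbb RC=\Lambda\cap o^\perp. \tag{5}$$

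It belongs to $\mathcal K$ and depends only on the ray. The primed side is identical, which proves the claim.

Differentiating $\partial_vv=0$ in time gives $\partial_{\dot v}v=-\partial_v\dot v\in E_t$. This has two consequences.

- The field $E_t$ is integrable and contains the rays. It is thus pulled back from a foliation of the image, and by (2) this foliation is the same for both cameras.
- The vector $R^T\dot v$ is an eigenvector of $De|_{e^\perp}$, and likewise on the primed side.

At a non-umbilic point there are at most two eigenlines. By continuity, the image foliation does not depend on time. Write it as $s(u)=\text{const}$, and call the corresponding surfaces of rays *sheets*. The sheets are fixed in both body frames.

In case (S), the field $E_t$ is now fixed both in the world and in the true body frame. By Lemma 1 it is locally invariant under $\mathfrak{se}(3)$, which is impossible for a plane field. Case (Q) is excluded in Supplement A. ∎

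**Lemma 5.** *Let the motion be general and $F$ projective on a box. Suppose that the true camera is nowhere umbilic there, or that the six components of $\omega$ and $\omega'$ are linearly dependent functions of time. Then $F$ is a similarity and $T'^{-1}FT$ is constant.*

*Proof.* Represent $F$ by a matrix. On a small patch of pixels, $\Psi_t=T'^{-1}FT$ maps $L(u)$ to $L'(u)$. So $S(t)=\Psi_{t_0}^{-1}\Psi_t$ preserves every ray of the patch, and $\det S=1$.

If these rays have no common point, Supplement B shows that $S\equiv I$. Then $F\dot TT^{-1}F^{-1}=\dot T'T'^{-1}$, so $F$ normalizes $\mathfrak{se}(3)$ by Lemma 1. It therefore preserves the only invariant dual quadric, $\operatorname{diag}(1,1,1,0)$, and is a similarity.

If the rays have a common point, it is finite by (1), so the camera is umbilic and the second hypothesis holds. Supplement C then gives the conclusion. ∎

*Proof of Theorem 1.* If $\omega'-\omega$ is constant, projecting orthogonally to this constant gives a linear dependence as in Lemma 5. If the camera is non-central, first apply the lemmas to a non-umbilic box. This gives $T'=F_0TH^{-1}$ on an interval, hence everywhere by analyticity. Then $\omega'$ is a fixed rotation of $\omega$, which is again a dependence.

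In both cases, every box contains a smaller one on which $F$ is a similarity $F_1$, and $T'=F_1TH_1^{-1}$ for all times. For two such boxes, $F_2^{-1}F_1$ commutes with all spatial twists, so it is the identity. One pair $(F_0,H)$ therefore works on a dense open set. The identity $L'=HL$ extends to all pixels by continuity. ∎

## IV. Observability Investigation for Pure VIO

Consider the following system in $Q\in SO(3)$, $\lambda\ne0$, $r\in\mathbb R^3$, and $\gamma\in\mathbb R^3$ with $|\gamma|=|g|$:

$$(Q-I)\dot\omega\equiv0,\qquad \frac{d}{dt}\Big[QR^T\big(\lambda\ddot p+\lambda\ddot Rr-\gamma\big)-R^T(\ddot p-g)\Big]\equiv0. \tag{6}$$

Its trivial solution is $(I,1,0,g)$. It results from substituting the usual similarity ambiguity of a calibrated camera into the IMU model; compare [16]. The camera does not appear in it.

**Theorem 2.** *For every camera as in Sec. II, an analytic motion is degenerate for pure VIO if and only if (6) has a nontrivial solution. All single-axis and pivoting motions are degenerate. For a general motion, the admissible pairs $(L',T')$, modulo global translation and yaw, correspond exactly to the solutions of (6).*

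*Proof.* Take $F_0(X)=\lambda UX+c$ and $H(x)=\lambda Q(x-r)$, with $U,Q\in SO(3)$. For any motion, $(\pi\circ H^{-1},F_0TH^{-1},F_0)$ is an explanation, with

$$R'=URQ^T,\qquad p'=\lambda U(p+Rr)+c.$$

Its angular velocity is $Q\omega$. Its specific force is $QR^T(\lambda\ddot p+\lambda\ddot Rr-\gamma)$, where $\gamma=U^Tg$. So it is admissible exactly when (6) holds, and trivial exactly for the trivial solution. Given $\gamma$, the remaining freedom in $(U,c)$ is yaw and translation.

For a general motion, Theorem 1 shows that every admissible explanation has this form. A single-axis motion has the solution $(I,1,k,g)$. A motion pivoting at $r_0$ has the solutions $(I,\lambda,(1-1/\lambda)r_0,g)$. ∎

**Remark.** For a pinhole, $H$ only changes the mounting, and $\lambda<0$ also reverses all depths. So unknown optics add no degenerate motion to those of the calibrated pinhole equations with unknown mounting. If mirror images of the scene are excluded, the theorem holds with $\lambda>0$.

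The test requires no guessing of null spaces. Integrating the squares of (6) over a compact interval gives one polynomial equation in nine degrees of freedom, whose coefficients are integrals along the trajectory.

## V. Observability Investigation for Global-pose aided VIO

**Theorem 3.** *For every camera as in Sec. II, an analytic motion is degenerate for global-pose aided VIO if and only if it is single-axis or pivoting.*

*Proof.* For a general motion, Theorem 1 gives $F_0T=TH$. So $F_0$ commutes with $\mathfrak{se}(3)$, and $F_0=H=I$.

For a single-axis motion, let $H$ translate by $k$ and $F_0$ by $Rk$. For a pivoting motion, let them be homotheties of the same ratio about the pivot. In both cases $F_0T=TH$ with $F_0\ne I$. ∎

**Remark.** The lever arm is unknown here, whereas [1] treats it as known. This is why all single-axis motions appear.

## VI. Results

This section gives two further consequences. No experiments are reported.

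### A. Comments on straight line motion

**Proposition 1.** *Consider global-pose aided VIO with $R=I$ and $p=\kappa(t)d$, where $\kappa$ is non-constant.*

1. *Every invertible affine map whose linear part fixes $d$ gives an admissible explanation.*
2. *Suppose that no open part of $V$ is foliated by planes that are parallel to $d$ and made of rays. Then every admissible $F$ is locally such an affine map on a dense open set.*
3. *For a central camera whose viewing region lies on one side of a plane containing the path of its centre, the admissible explanations depend on arbitrary functions.*

*Proof.* In part 1, $F$ commutes with the motion, so we take $\pi'=\pi\circ F^{-1}$. For part 3, use cylindrical coordinates about the path, with origin at the optical centre. The maps

$$(\rho,\vartheta,z)\mapsto\big(\alpha(\vartheta)\rho,\ h(\vartheta),\ z+\beta(\vartheta)\rho\big)$$

commute with the motion and send rays to rays, for any smooth $\alpha>0$, any smooth $\beta$, and any diffeomorphism $h$.

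In part 2, (1) gives $\dot v\ne0$ on a dense set, so Lemmas 2 and 3 apply. The family of all rays is locally invariant under translation along $d$. In case (Q), this translation would preserve $\mathcal K$, contrary to the first paragraph of Supplement A. In case (S), the normal of the leaves is constant along the leaves and along $d$. By (1) it is not constant, so the leaves are parallel to $d$, which we excluded.

So $F$ is projective. Triangulating at shifted times gives $F(X+\delta d)=F(X)+\delta d$ for small $\delta$. A projective map with this property is affine and fixes $d$. ∎

The null vector $N_1$ of [1] generates the rotation about the line. It is one of the nine directions in part 1.

### B. Finitely many features

For a parametric model, an open set of features is not needed.

**Proposition 2.** *Let cameras $\pi_\theta$, their rays $L_\theta$ and trajectories $T_\theta$ be analytic in all arguments, with a common connected pixel domain. Let $\theta$ range over an $n$-dimensional analytic manifold containing the truth. Let the motion be general, and fix a box. For almost every choice of $n+1$ features in the box, each with three observation times, the following holds. Every $\theta$ that reproduces these observations for some feature positions, and has $\omega_\theta-\omega$ constant, satisfies (3).*

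*Proof.* We use the dimension count of [17]. Let $f(\theta,\eta)$ be analytic, where $\eta=(X,t_1,t_2,t_3)$. Suppose that $f(\theta,\cdot)\not\equiv0$ vanishes at $\eta_0,\dots,\eta_n$. At each $\eta_i$, some $\eta$-derivative of $f$, possibly of order zero, vanishes with nonzero gradient. Such tuples $(\theta,\eta_0,\dots,\eta_n)$ lie in countably many submanifolds of codimension $n+1$, whose projections to the sample space have measure zero. So for almost every sample, vanishing on the sample implies $f(\theta,\cdot)\equiv0$.

Let $\Pi_i$ be the orthogonal projector of $\mathbb R^4$ whose kernel represents the line $T_\theta(t_i)L_\theta(z_X(t_i))$. Apply the count to $f_1=\det(\Pi_1+\Pi_2+\Pi_3)$ and $f_2=\|\Pi_1-\Pi_2\|^2$.

A $\theta$ that fits the sample has $f_1\equiv0$, so the three lines always meet. Also $f_2\not\equiv0$, since otherwise $z_X(t_1)$ would locally determine $z_X(t_2)$, contrary to Lemma 2. So the first two lines are distinct for some sampled feature. Near that feature, their intersection defines an $F$ satisfying (2) on a small box around time $t_1$. Lemmas 4 and 5, with analytic continuation, give (3). ∎

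## VII. Conclusion

For analytic trajectories and cameras satisfying (1), the degenerate motions of VIO with unknown optics do not depend on the camera. They are given by Theorem 3 with global-pose aiding, and by (6) without it. For camera calibration, this replaces the case-by-case search noted in [1] with a single criterion.

The results concern exact indistinguishability, and do not address noise or the rank of a linearized filter. Unknown time offsets remain open, as do nonparametric cameras viewing a single opaque surface. We have also not listed every ambiguity of every single-axis or pivoting motion.

## References

[1] J. Song, A. Richard, M. Olivares-Mendez, "Observability investigation for rotational calibration of (global-pose aided) VIO under straight line motion," arXiv:2503.00027, 2025.

[2] F. Mirzaei, S. Roumeliotis, "A Kalman filter-based algorithm for IMU-camera calibration," *IEEE Trans. Robotics*, 2008.

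[3] J. Kelly, G. Sukhatme, "Visual-inertial sensor fusion: localization, mapping and sensor-to-sensor self-calibration," *Int. J. Robotics Research*, 2011.

[4] Y. Yang, P. Geneva, K. Eckenhoff, G. Huang, "Degenerate motion analysis for aided INS with online spatial and temporal sensor calibration," *IEEE RA-L*, 2019.

[5] Y. Yang, P. Geneva, X. Zuo, G. Huang, "Online self-calibration for visual-inertial navigation: models, analysis, and degeneracy," *IEEE Trans. Robotics*, 2023.

[6] L. Di Giammarino, E. Giacomini, "One-VIO: intrinsics and extrinsics calibration-free learned visual-inertial odometry for any lens," arXiv:2612.12068, 2026.

[7] M. Grossberg, S. Nayar, "A general imaging model and a method for finding its parameters," *ICCV*, 2001.

[8] P. Sturm, S. Ramalingam, "A generic concept for camera calibration," *ECCV*, 2004.

[9] D. Nistér, H. Stewénius, E. Grossmann, "Non-parametric self-calibration," *ICCV*, 2005.

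[10] F. Espuny, "A closed-form solution for the generic self-calibration of central cameras from two rotational flows," *VISAPP*, 2007.

[11] S. Ramalingam, P. Sturm, S. Lodha, "Generic self-calibration of central cameras," *Computer Vision and Image Understanding* 114, 2010.

[12] P. Sturm, "Critical motion sequences for monocular self-calibration and uncalibrated Euclidean reconstruction," *CVPR*, 1997.

[13] S. Artstein-Avidan, B. Slomka, "The fundamental theorems of affine and projective geometry revisited," arXiv:1604.01762.

[14] B. Segre, "Sulle $V_n$ contenenti più di $\infty^{n-k}S_k$," *Rend. Accad. Naz. Lincei*, 1948.

[15] K. Nomizu, U. Pinkall, "Cubic form theorem for affine immersions," *Results in Mathematics* 13, 1988.

[16] J. Hernandez, K. Tsotsos, S. Soatto, "Observability, identifiability and sensitivity of vision-aided inertial navigation," arXiv:1311.7434.

[17] E. Sontag, "For differential equations with r parameters, 2r+1 experiments are enough for identification," *J. Nonlinear Science*, 2002.

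[18] G. Batog, X. Goaoc, J. Ponce, "Admissible linear map models of linear cameras," *CVPR*, 2010.

[19] B. Triggs, "Autocalibration and the absolute quadric," *CVPR*, 1997.

# Supplementary Material

## A. Exclusion of case (Q) in Lemma 4

*No nonzero infinitesimal translation preserves $\mathcal K$.* Write the matrix of $\mathcal K$ as $\begin{pmatrix}M&a\\a^T&\alpha\end{pmatrix}$. A translation $\tau$ acts nilpotently, so invariance means $\alpha\tau=0$ and $\tau a^T+a\tau^T=0$. Then $a=0$ and $\alpha=0$. By (5), the ray directions at $X$ lie on the cone enveloped by the planes of $\mathcal K$ through $X$. This cone would be the same at every point, contradicting (1). The same holds for $\mathcal K'$.

*The sheets.* In body coordinates, the plane (5) is a time-independent function $P(u)$ of the pixel, and $T(t)P(u)\in\mathcal K$. After shrinking, $P$ has constant rank. The rank is nonzero because the rays fill an open set.

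- If the rank is 2, then $P$ sweeps an open piece of every irreducible quadric $T(t)^{-1}\mathcal K$. These quadrics coincide, so the twists generate an algebra without translations.
- If the rank is 1, each plane $P(u)$ contains a one-parameter family of rays. They sweep an integral surface of $E_t$, so the sheets are planar.

By Lemma 1, the true camera has rank 1. A lifted sheet is thus an open piece of the cone $\mathcal Q\cap C^\perp$, and it spans $C^\perp$.

If the primed rank were also 1, each such $C$ would be orthogonal to $o'$ as well. The vectors $C$ arising at a point $x$ span $\{x,o\}^\perp$, so over all points they span $o^\perp$. This would force $o'=o$.

So the primed rank is 2. By Lemma 1, the primed twists generate an algebra $\mathfrak h'$ that has dimension at most one or consists of all rotations about a point.

*Case $\dim\mathfrak h'\le1$.* Regard $s$ as a function of $(X,t)$ through the track. Since $\partial_vs=0$, we have $\partial_v\dot s=-\partial_{\dot v}s=0$. So $\dot s$ depends only on the pixel and the time. It is linear in the primed twist, so the functions $\dot s(\cdot,t)$ span at most one dimension.

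Write the true sheets as $\nu(s)\cdot x=h(s)$ with $|\nu|=1$. Differentiate along a track, and compare the coefficients of depth along the ray. This gives

$$\dot s\,\Big(\frac{d\nu}{ds}\cdot e\Big)=\nu\cdot(\omega\times e).$$

By (1), $e$ varies within each sheet and $\nu$ is not constant. So the right side, as a function of the pixel, depends injectively on $\omega$. The vectors $\omega(t)$ then span at most one dimension, and the motion is single-axis. This is a contradiction.

*Case $\mathfrak h'\cong\mathfrak{so}(3)$.* Now $U(t)=T'(t)T'(t_0)^{-1}$ is a rotation about a fixed point, and $\mathcal K'$ is the dual of a sphere about that point. In particular $o'$ is not null. The rotations lift to isometries of $\mathbb R^5$ that fix $o'$. Thus $\mathbb R^5=\mathbb R^3\oplus\mathbb R^2$, with form $\pm(|x_1|^2-|x_2|^2)$, and rotations act on the first summand.

Lifted rays and sheets move by $U(t)$. Let the sheet $s$ at time $t_0$ span $C(s)^\perp$. Then

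$$C(s)\perp o(t):=U(t)^{-1}o\quad\text{for all }s,t.$$

Write $o=(o_1,o_2)$ and $C=(C_1,C_2)$, and first suppose $o_1\ne0$. The curve $U(t)^{-1}o_1$ is non-constant and lies on a sphere, so its differences span at least a plane. Hence $C_1(s)$ has a fixed direction. We may take $C=(k,C_2(s))$, where $k$ is a fixed unit vector and $C_2$ traces an arc of the unit circle. Since $o_2\cdot C_2(s)$ is constant, $o_2=0$. In particular $o$ is not null.

The rays of a sheet form an arc of the null conic in $\mathbb P(C^\perp/C)$. At time $t$, their true positions form a pencil, which is the projection of this arc from the point $[o(t)]$ off the conic. The true camera is rigid, so cross-ratios in the pencil do not change. The projections from $[o(t)]$ and $[o]$ therefore differ by a Möbius map, on the arc and hence on the whole complex conic. They have the same fibres, and the chords through these fibres determine the centre of projection. So $o(t)\in\operatorname{span}(o,C)$. Since $o_2=0\ne C_2$, we get $o(t)\parallel o$, a contradiction.

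Thus $o_1=0$, and $o$ is non-null and fixed by all rotations. So $U(t)$ descends to a projective map $\bar U(t)$ of the true space. It moves the rays exactly as $G(t)=T(t)T(t_0)^{-1}$ does.

The map $G^{-1}\bar U$ fixes every ray, and so it fixes the plane of every sheet. These planes form a curve on $\mathcal K$, which now has signature $(3,1)$ and contains no real line. They therefore span an eigenspace of dimension at least three. Up to scale, $G^{-1}\bar U$ is then the identity plus a matrix of rank at most one.

If the rank were one, all rays would pass through one point. But the rays are tangent to the smooth quadric dual to $\mathcal K$, and only a one-parameter family of its tangents passes through a point. Hence $G=\bar U$, and the true twists generate an algebra of dimension at most three. This contradicts Lemma 1. ∎

## B. Lemma 5 for rays without a common point

Suppose $S\not\equiv I$. Then some non-scalar matrix $A$ preserves every ray, so the camera is a linear camera in the sense of [18]. The ray through a generic point $x\in\mathbb R^4$ is $\operatorname{span}(x,Ax)$, and it contains $A^2x$. So the minimal polynomial of $A$ is quadratic, and we may normalize $A^2=\varepsilon I$ with $\varepsilon\in\{1,0,-1\}$.

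No matrix $A-\lambda I$ has rank one, since the rays have no common point. So the complex eigenspaces of $A$ have dimension two.

Off these eigenspaces, $Sx=\alpha(x)x+\beta(x)Ax$, where $\alpha,\beta$ are holomorphic and homogeneous of degree zero. By Hartogs' theorem they are constant. Since $\det S=1$ and $S(t_0)=I$, we get $S^{-1}=e^{\theta(t)A}$ with $\theta$ non-constant.

Let $\Omega=\operatorname{diag}(1,1,1,0)$ be the absolute dual quadric [19], and put

$$W=\Psi_t^{-1}\Omega\Psi_t^{-T}=T^{-1}\big(F^{-1}\Omega F^{-T}\big)T^{-T}=e^{\theta A}W(t_0)e^{\theta A^T}=\begin{pmatrix}M&a\\a^T&\alpha\end{pmatrix}.$$

This matrix is positive semidefinite of rank three, and $\alpha$ is constant.

If $\alpha=0$, the kernel of $W$ is always the plane at infinity, so $A$ preserves that plane. The point at infinity of each ray is then an eigenvector. By (1), $A$ has a three-dimensional eigenspace, which is impossible.

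So scale to $\alpha=1$. Then $a$ is the body position of a fixed global point. Also $\Sigma=M-aa^T=R^T\Sigma_0R$, with $\Sigma_0$ constant of rank two. As an analytic function of $\theta$, the symmetric matrix $\Sigma$ has constant spectrum on all of $\mathbb R$, so it is bounded.

If $\varepsilon\geq0$, the entries of $\Sigma$ are polynomials in $\theta$ or in $e^{\pm\theta}$, so they are constant. The kernel of $\Sigma$ is then fixed in both frames, and the motion is single-axis.

If $\varepsilon=-1$, then $M$ and $a$ contain only the harmonics $0$ and $2$ in $\theta$. The kernel of $W$ is spanned by $\Psi_t^T(0,0,0,1)^T$. Its spatial part $n$ spans $\ker\Sigma$, has constant length, and contains only first harmonics. After scaling, $n$ runs uniformly along a unit great circle. Put $j=dn/d\theta$, and let $k=n\times j$, which is constant. Then

$$\Sigma=x\,kk^T+y\,(kj^T+jk^T)+z\,jj^T,$$

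with $x+z$ and $xz-y^2$ constant. Here $x,z$ have only even harmonics and $y$ has only odd ones.

Since $\Sigma$ has degree at most 4, $z$ has degree at most 2. If $z$ were non-constant, $y^2=xz-\text{const}$ would have degree exactly 4, which is impossible for odd harmonics. So $x,z$ are constant and $y=0$. Then $aa^T=M-\Sigma$ has degree at most 2, so $a$ is constant and the motion is pivoting.

Both conclusions contradict generality, so $S\equiv I$. ∎

## C. Lemma 5 for rays with a common point

This is the pinhole setting of [12]. We show that a linear relation between $\omega$ and $\omega'$ removes its remaining critical motions.

Both optical centres are finite by (1). Let $c(t)$ be the true one. Comparing ray directions gives $DF(c)R=\rho(t)R'K$, with $K$ constant and invertible. Let $n_0+n\cdot X$ be the denominator of $F$, and put

$$m=\frac{R^Tn}{n_0+n\cdot c},\qquad w=R^T\dot c,\qquad k=\tfrac13\,m\cdot w.$$

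Take the logarithmic derivative, and eliminate $\dot\rho/\rho$ by the trace. Together with the derivative of $m$, this gives

$$K^{-1}[\omega']_\times K=[\omega]_\times-wm^T+kI,\qquad \dot m=-\omega\times m-3km. \tag{7}$$

If $n=0$, then $K^TK$ commutes with every $[\omega(t)]_\times$, so it is scalar. Then $F$ is a similarity. The map $\Psi_t$ has constant linear part and sends centre to centre, so it is constant, as required.

Suppose $n\ne0$. By generality, $w\not\equiv0$ and the direction of $m$ is not constant. Rotate the two body frames, and change the sign of $K$ if needed, so that $K=\operatorname{diag}(\beta_i^{-1/2})$ with $\beta_i>0$. For cyclic $(i,j,l)$, (7) reads

$$w_im_i=k,\qquad(\beta_i-\beta_j)\omega_l=\beta_jw_im_j+\beta_iw_jm_i,$$
$$(\beta_i-\beta_j)\omega'_l=\sqrt{\beta_i\beta_j}\,(w_im_j+w_jm_i).$$

*Case $k\equiv0$.* By analyticity, after cyclic relabelling, $m_3=w_1=w_2=0$ and $w_3m_1m_2\not\equiv0$. Then

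$$(\beta_2-\beta_3)\omega_1=\beta_2w_3m_2,\qquad(\beta_3-\beta_1)\omega_2=\beta_1w_3m_1.$$

The equation $\dot m_3=0$ gives $\omega_1m_2=\omega_2m_1$. So $m_1^2/m_2^2$ is constant, a contradiction.

*Case $k\neq0$ on an interval.* Put $y_i=m_i^2>0$. Then

$$(\beta_i-\beta_j)m_im_j\omega_l=k(\beta_iy_i+\beta_jy_j),\qquad(\beta_i-\beta_j)m_im_j\omega'_l=k\sqrt{\beta_i\beta_j}\,(y_i+y_j). \tag{8}$$

So the $\beta_i$ are distinct. Let $Y_r=\sum_i\beta_i^ry_i$ and $\sigma=\sum_i\beta_i$. Equations (7) and (8) give

$$\dot Y_0=-6kY_0,\qquad\dot Y_1=-2kY_1,\qquad\dot Y_2=2k(\sigma Y_1-2Y_2).$$

In terms of the non-constant function $\zeta=Y_1$, the solutions are $Y_0=A\zeta^3$ and $Y_2=\sigma\zeta+B\zeta^2$, with constants $A>0$ and $B$. Therefore

$$(\beta_i-\beta_j)(\beta_i-\beta_l)\,y_i=\zeta\,P_i(\zeta),\qquad P_i=\beta_i+B\zeta+A\beta_j\beta_l\zeta^2.$$

The three quadratics are pairwise non-proportional. They share the discriminant $B^2-4A\beta_1\beta_2\beta_3$. It is positive, because the quadratic belonging to the middle $\beta_i$ takes negative values and has positive leading coefficient. So all their roots are simple, and no product $y_iy_j$ with $i\ne j$ is a square in $\mathbb C(\zeta)$.

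It follows that $m_1,m_2,m_3$ are linearly independent over $\mathbb R(\zeta)$. Indeed, a nontrivial relation, squared if it has three terms, would make some $m_im_j$ rational in $\zeta$.

Now multiply a constant linear relation $\sum_l(\gamma_l\omega_l+\gamma_l'\omega_l')=0$ by $m_1m_2m_3/k$, and use (8). The coefficient of each $m_l$ must vanish:

$$\gamma_l(\beta_iy_i+\beta_jy_j)+\gamma_l'\sqrt{\beta_i\beta_j}\,(y_i+y_j)=0.$$

Since $y_i,y_j$ are non-proportional and $\beta_i\ne\beta_j$, we get $\gamma_l=\gamma'_l=0$. The six components of $\omega,\omega'$ are thus linearly independent, contrary to the hypothesis. Hence $n=0$. ∎
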